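# Theta Minors and the Size of Graph-Independent Relaxations for Traveling Salesman Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *traveling salesman path problem* asks for a shortest route through $n$ cities between two given endpoints. By a theorem of Lam and Newman, one linear program of polynomial size, whose constraints do not depend on the distances, solves it exactly whenever the distances come from a weighted undirected graph with no $C_6$ minor. We study how far this extends when *any* linear program with such constraints is allowed.

Let $\Theta_k$ consist of two vertices joined by $k$ internally disjoint paths of length three, so that $\Theta_2=C_6$. If a minor-closed class contains every $\Theta_k$, then approximating the optimum on the class within a factor $1+1/(4n)$ requires size $2^{\Omega(n)}$. In particular, $C_6$ cannot be replaced by $C_7$. We show that this is the only obstruction: if the class omits some $\Theta_k$, then a factor $1+\varepsilon$ is attained with size quasi-polynomial in $n/\varepsilon$.

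## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph on $n$ cities, with edge costs $c\ge0$ and distinct cities $s,t$. An *$s$-$t$ traveling salesman walk* goes from $s$ to $t$ and passes through every city, with repetitions allowed. Let $d$ be the shortest path distance in $G$. The minimum cost $OPT$ of such a walk equals the minimum $d$-length of a Hamiltonian $s$-$t$ path in the complete graph on $V$.

The usual lower bound on $OPT$ is the *cut relaxation*, which has a variable for each pair of cities:

$$
\begin{array}{rll}
\min & d\cdot x\\
\text{subject to} & x(\delta(S))\ge1 & \text{if } S \text{ separates } s \text{ from } t,\\
& x(\delta(S))\ge2 & \text{for all other } \emptyset\ne S\subsetneq V,\\
& 0\le x\le 1.
\end{array}
$$

With flow variables it can be written in polynomial size. The graph $G$ enters only through the objective function. A theorem of Lam and Newman [LN08] implies that this one program is exact for all $C_6$ minor free graphs. On long cycles its integrality gap tends to $3/2$, and Li [Li26] recently proved that this is the worst case.

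We ask which of these failures belong to the cut relaxation, and which are shared by every small linear program whose constraints are independent of the graph.

### 1.1 Notation and definitions

We write $\delta(S)$ for the set of edges leaving $S$, $x(F)$ for $\sum_{e\in F}x_e$, and $[n]$ for $\{1,\dots,n\}$. Logarithms have base two.

Fix $V$, $s$ and $t$. A *relaxation* is a polytope $R\subseteq\mathbb R^{\binom V2}$ containing the incidence vectors of all Hamiltonian $s$-$t$ paths on $V$. Its *size* is the least number of inequalities in a linear system that projects onto $R$. Additional variables and equations are allowed. We say that $R$ has *ratio* $\alpha$ on a class $\mathcal G$ if

$$OPT\le\alpha\cdot\min\{d\cdot x: x\in R\}$$

for every connected $G\in\mathcal G$ with vertex set $V$ and every $c\ge0$.

The graph $\Theta_k$ has two *poles* joined by $k$ internally disjoint paths of three edges each, called *threads*.

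**Example 1.1** *Give $\Theta_k$ unit costs, with $k$ even, and let $s,t$ be the poles. Assigning $1$ to each edge satisfies the cut constraints at cost $3k$. A walk uses the three edges of a thread with equal parity, paying at least $3$ for an odd thread and at least $4$ for an even one. The degree of $s$ is odd, so some thread is even and $OPT\ge3k+1$. The case $k=2$ is the 6-cycle of [LN08].*

### 1.2 Our results

We prove a dichotomy for minor-closed classes. If the class contains every $\Theta_k$, then ratio $1+1/(4n)$ requires exponential size (Section 3). Otherwise ratio $1+\varepsilon$ is attained in size quasi-polynomial in $n/\varepsilon$. Section 4 contains the structural results behind the second statement, and Section 5 constructs the relaxation. Section 6 gives consequences for walk-perfect and TSP-perfect graphs.

The study of the size of relaxations goes back to Yannakakis [Yan91]. Rothvoss [Rot17] proved exponential lower bounds for the matching and traveling salesman polytopes, and Braun and Pokutta [BP15] extended the bound for matchings to approximations. Avis and Tiwary [AT17] proved an exponential bound for comb inequalities alone. Our lower bound is a short reduction from matchings in the manner of these papers. It uses the parity inequality on $\Theta_k$, a path inequality of [CFN85]. Recent lower bounds for metric and graphic TSP appear in [BI26].

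Most of our work lies in showing that there is no other obstruction. Small formulations are known for many problems on a *given* graph of bounded treewidth [KKT20]. For matching, independent set and vertex cover, a single formulation serves all graphs of bounded treewidth [BPR18]. For traveling salesman paths the dividing line is different: treewidth two is already hard, while every class excluding a $\Theta_k$ is easy in the above sense. We know of no earlier characterization of this kind for the problem.

We use several familiar ideas: conditioning as in [SA90], patching as in [Aro98], the duality between worst-case costs and convex combinations of solutions [Goe95], and the guessing of edges in sparse cuts [TVZ22]. Hashing was used to build small formulations in [KPT12].

## 2 Relaxation Schemes

Lam and Newman call $G$ *walk-perfect* if, for all choices of endpoints, the cut and nonnegativity constraints on the edges of $G$ describe the convex hull of its traveling salesman walks.

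**Theorem 2.1** *[LN08] The connected walk-perfect graphs are exactly the connected graphs with no $C_6$ minor.*

Routing a point of the cut relaxation along shortest paths gives a vector on $E$ of the same cost that satisfies the cut constraints. Hence the cut relaxation has ratio $1$ on the $C_6$ minor free graphs. We relax this conclusion in both size and accuracy.

**Definition 2.2** *A class $\mathcal G$ has a* quasi-polynomial relaxation scheme *if there is a constant $C$ such that, for all $n\ge2$ and $0<\varepsilon\le1$, some relaxation of size at most $2^{(\log(2n/\varepsilon))^C}$ has ratio $1+\varepsilon$ on $\mathcal G$.*

**Theorem 2.3** *Let $\mathcal G$ be a minor-closed class.*

*(a) If $\mathcal G$ contains every $\Theta_k$, then every relaxation of ratio $1+1/(4n)$ on $\mathcal G$ has size $2^{\Omega(n)}$, even if only unit costs are considered.*

*(b) If $\mathcal G$ omits $\Theta_k$, then it has a quasi-polynomial relaxation scheme, with $C$ depending only on $k$.*

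The theorem concerns size only. We make no claim about the time needed to write down the relaxation in (b).

## 3 Classes Containing Every $\Theta_k$

We use the following result.

**Theorem 3.1** *[BP15, Theorem 3.1] Fix $0<\rho<1$ and let $N$ be even. Consider the matrix indexed by odd sets $U\subseteq[N]$ and perfect matchings $M$ of $K_N$, with entries $|M\cap\delta(U)|-1+\rho$. Its nonnegative rank is $2^{\Omega(N)}$.*

**Proof of Theorem 2.3(a).** Let $N$ be the largest even number with $3N+2\le n$. Name the cities $s$, $t$, and $p_i,q_i,r_i$ for $i\in[N]$. At most five spare cities remain.

For odd $U\subseteq[N]$, put $a=r_{\min U}$ and define a graph $G_U$ with unit costs. Its *core* consists of the threads $s,p_i,q_i,a$ for $i\in U$. The other cities $r_i$ with $i\in U$ are pendant at $a$. All remaining cities, including $t$, are pendant at $s$. This graph is a subgraph of a large $\Theta_k$, so it lies in $\mathcal G$. Let $\ell$ be the number of pendant cities other than $t$.

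A walk pays at least $2\ell+1$ on pendant edges, and its restriction to the core has even degrees. Since $|U|$ is odd, some thread is even. As in Example 1.1,

$$OPT\ge b_U:=2\ell+3|U|+2 .$$

For a perfect matching $M$, define a Hamiltonian path $\pi_M$, independent of $U$. It starts at $s$, visits $p_i,q_i,r_i,r_j,q_j,p_j$ for each $ij\in M$ in turn, then visits the spare cities and $t$. Pendant edges contribute $2\ell+1$ to its length in $G_U$. Each $i\in U$ contributes $3$. The step $r_ir_j$ contributes a further $3$ exactly when $ij\in\delta(U)$. Therefore

$$d(\pi_M)-\left(b_U-\tfrac12\right)=3\left(|M\cap\delta(U)|-1+\tfrac56\right).\tag{1}$$

Let $R$ have ratio $1+1/(4n)$. Since $OPT\le2n$, each inequality $d\cdot x\ge b_U-\frac12$ is valid for $R$. By Farkas' lemma, its slack is a nonnegative constant plus a nonnegative combination of the slacks in a system projecting onto $R$. Evaluating at a fixed lift of each $\pi_M$ shows that the matrix (1) has nonnegative rank at most one more than the size of $R$. Theorem 3.1 finishes the proof. □

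The preprint [OAI26] states Theorem 3.1 for positive semidefinite rank. Given that result, (1) extends part (a) to semidefinite relaxations.

## 4 $\Theta_k$ Minor Free Graphs

In this section we show that, for a worst-case cost function on a $\Theta_k$ minor free graph, a fractional solution has cuts of small value in prescribed places. Throughout, $H$ is a connected $\Theta_k$ minor free multigraph on at most $n$ vertices. A path between two vertex sets has no inner vertex in either set.

Since $\Theta_k$ is planar, $H$ has treewidth bounded in terms of $k$. The packing and covering property of bounded treewidth then gives the following.

**Theorem 4.1** *[RS86] There is a constant $C_0=C_0(k)$ such that every family of connected subgraphs of $H$ either has $k$ disjoint members or is met by a set of at most $C_0$ vertices.*

**Lemma 4.2** *Suppose $H$ is simple and any two vertices have at most $b$ common neighbors. Then any two vertices are separated by a cut with $O_{k,b}(\log^{k+1}n)$ edges.*

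**Proof.** A *system* consists of disjoint connected sets $Y,Y'$ of one or two vertices each, a family of edge-disjoint paths from $Y$ to $Y'$, and a linear order of their inner vertices along which every path increases. A maximum family of edge-disjoint paths between two vertices, chosen with minimum total length, forms an acyclic flow and hence a system. By Menger's theorem it suffices to bound the number of paths in a system.

An *$r$-model* in a system uses only vertices of the system. It consists of disjoint connected sets $P\supseteq Y$ and $P'\supseteq Y'$, and $r$ disjoint edges $u_iv_i$ outside $P\cup P'$, with $u_i$ adjacent to $P$ and $v_i$ adjacent to $P'$. Every system has a $0$-model, and none has a $k$-model.

Put $L=\lceil2\log n\rceil$ and $\alpha=1/(4L)$. Take a system with $p\ge4(b+1)/\alpha$ paths. Discard those with fewer than two inner vertices; there are at most $4(b+1)\le\alpha p$ of them. Among the rest, choose $P^*$ whose second inner vertex $v$ is latest in the order, and let $u$ be its first inner vertex.

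**Case 1.** At least $\alpha p$ remaining paths avoid both $u$ and $v$.

On each such path, consider the stretch of inner vertices that precede $v$ in the order. It has at least two vertices. It joins $Y$ to the connected set formed by $Y'$, $v$ and all inner vertices later than $v$. Thus no $k$ stretches are disjoint, and by Theorem 4.1 some vertex $q$ lies on at least $\alpha p/C_0$ of them. End these paths at $q$ to obtain a system from $Y$ to $\{q\}$.

An $r$-model in the new system gives an $(r+1)$-model in the old one. Add to $P'$ the continuation of one of these paths beyond $q$, the part of $P^*$ beyond $v$, and $Y'$. The added vertices lie outside the new system and differ from $u,v$. Take $uv$ as the additional edge.

**Case 2.** Otherwise, at least $(1-2\alpha)p$ paths meet $\{u,v\}$.

End each of them at its first vertex in $\{u,v\}$, or start each at its last such vertex. This gives two systems, and we keep the one with fewer edges. An $r$-model in it gives an $r$-model in the old system. For the first system, add to $P'$ the part of $P^*$ beyond $v$, and $Y'$. For the second, add $Y$ to $P$.

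Now repeat the step. Case 2 at least halves the number of edges, so it occurs at most $L$ times, and $(1-2\alpha)^L\ge\frac12$. If initially $p\ge8(b+1)\alpha^{-1}(C_0/\alpha)^k$, the process continues until Case 1 has occurred $k$ times. This produces a $k$-model, a contradiction. □

We need a generalization of walks, the $\Phi$-tours of [TVZ22]. Fix a nonempty set $Z$ of at most $\zeta$ *terminals*, a subset $O\subseteq Z$ of even size, and a partition of $Z$. A *solution* is a multiset $W$ of edges of $H$ such that

- the vertices of odd degree in $W$ are those of $O$;
- each part of the partition lies in one component of $(V(H),W)$;
- every component contains a terminal.

For costs $c\ge0$, let $OPT(c)$ be the minimum cost of a solution, and let $d$ be the distance in $H$. Two of any three parallel edges of a solution can be deleted, so $OPT(c)\le2c(E(H))$. For the rest of this section, constants depend only on $k$ and $\zeta$.

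When vertices are identified, the new vertex is a terminal if one of them was. Their parity requirements are added modulo 2, and connectivity requirements are inherited. A *cluster of diameter $\beta$* is a set of vertices with pairwise distances at most $\beta$.

**Lemma 4.3** *Choose $m$ vertices from disjoint clusters of diameter $\beta$. Suppose $W$ becomes a solution when chosen vertices in the same cluster are identified. Then $OPT(c)\le c(W)+2m\beta$.*

**Proof.** Fix one chosen vertex in each cluster. Join every other chosen vertex of that cluster to it by one or two copies of a shortest path, as its parity requires. The fixed vertex then has the correct parity as well. □

In particular, contracting edges of cost zero does not change the optimum.

Now let $c>0$, and let $\Gamma$ be a disjoint union of $N$ clusters of diameter $\beta$. Write $\mu_v$ for the least cost of an edge at $v$. A *satellite* of $\Gamma$ is a nonterminal $v\notin\Gamma$ such that all its neighbors lie in $\Gamma$, $\mu_v>36\beta$, and $v$ has degree at least four in some optimal solution.

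**Lemma 4.4** *There are at most $10N^5$ satellites.*

**Proof.** We first make two observations about an arbitrary optimal solution $W$.

A satellite $v$ has at most two edges of $W$ to any one cluster. Otherwise identify the other ends of three such edges and delete two of them. This saves at least $2\mu_v>6\beta$, contradicting Lemma 4.3. So $v$ has degree at most $2N$.

At most $2N^3$ satellites have degree greater than two in $W$. Otherwise three of them each have a first, second and third edge going to the same ordered triple of clusters. Identify the other ends of these nine edges within clusters, and delete the first two edges at two of the three satellites. Parities and components are unchanged, and the saving exceeds $18\beta$, a contradiction.

The *home* of a satellite is the cluster reached by a fixed cheapest edge at it. Let $\mu_v+a_v(i)$ be the least cost of an edge from $v$ to cluster $i$, possibly infinite. For every pair $(j,i)$, mark the $2N^3+2N^2+6N$ satellites with home $j$ that have the smallest $a_v(i)$, or all of them if there are fewer. It suffices to show that every satellite is marked.

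Suppose $v$, with home $j$, is unmarked. Take an optimal $W$ in which $v$ has edges $e_1,\dots,e_m$, where $m\ge4$ is even, and let $e_l$ go to cluster $i_l$. For $l=1,\dots,m$, choose three satellites $u_l,u_l',u_l''$ marked for $(j,i_l)$ and not chosen before. We require that they have degree two in $W$ and that their edges go to the same pair of clusters. This is possible because more than $2N^2$ unused candidates of degree two remain.

Modify $W$ as follows. Delete all edges at $v$ and at every $u_l$ and $u_l'$. Attach $v$ and each $u_l'$ by two copies of a cheapest edge. Join $u_l$ by cheapest edges to clusters $j$ and $i_l$. Then identify, within clusters, the ends in $\Gamma$ of all edges $e_l$, of the old edges at $u_l,u_l',u_l''$, and of the new edges at $u_l$. At most $9m$ vertices are involved.

The result is a solution. The deletions at $u_l$ and $u_l'$ cancel in parity, and $u_l''$ keeps their old neighbors connected. The old neighbors of $v$ are now connected through cluster $j$, which receives an even number $m$ of additional edges.

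The cost at $u_l'$ does not increase. At $u_l$ it increases by at most $a_{u_l}(i_l)\le a_v(i_l)\le c(e_l)-\mu_v$. At $v$ it changes by $2\mu_v-\sum_lc(e_l)$. The total change is at most $(2-m)\mu_v\le-m\mu_v/2<-18m\beta$, contradicting Lemma 4.3. □

Call a nonempty set $S$ of nonterminals an *appendage* if it has only one neighbor outside $S$ and some edge of $H$ does not meet $S$.

**Lemma 4.5** *Suppose $H$ has no appendage, and let $P,P'$ be disjoint connected vertex sets. There is a set $X$ of $O(1)$ vertices outside $P\cup P'$ such that:*

*(i) $X$ meets every path from $P$ to $P'$ with at least two inner vertices;*

*(ii) every vertex outside $P\cup P'\cup X$ that is adjacent to both $P$ and $P'$ is a nonterminal with all its neighbors in $P\cup P'\cup X$.*

**Proof.** No $k$ of the paths in (i) have disjoint interiors, so Theorem 4.1 gives a set $X_0$ satisfying (i). Let $v\notin P\cup P'\cup X_0$ be adjacent to both $P$ and $P'$, and let $C_v$ be its component in $H-(P\cup P'\cup X_0)$. By (i), no other vertex of $C_v$ has a neighbor in $P\cup P'$. In particular, the sets $C_v$ are disjoint.

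At most $\zeta$ of them contain a terminal. For each $y\in X_0$, fewer than $k$ of the sets $C_v\setminus\{v\}$ contain a neighbor of $y$, since otherwise there is a $\Theta_k$ minor with poles $P$ and $y$. Add all these exceptional vertices $v$ to $X_0$ to obtain $X$. For any other $v$, the set $C_v\setminus\{v\}$ is empty, as it would otherwise be an appendage. □

**Theorem 4.6** *Let $x\ge0$ satisfy $x(\delta(S))\ge2$ for every nonempty set $S$ of nonterminals. Suppose $\gamma>0$ and*

$$OPT(c')-c'\cdot x\le\gamma\,c'(E(H))\quad\text{for all }c'\ge0.\tag{2}$$

*Suppose equality holds for $c\ge0$ with $c(E(H))=1$, and for no nonzero cost vector whose support is strictly contained in that of $c$. Let $d$ be the distance given by $c$, and let $d(z,z')\ge\eta>0$. Then there is a set $S\ni z$ such that $d(u,z)\le d(u,z')$ for all $u\in S$ and*

$$x(\delta(S))=O\big(\log^{k+1}n\cdot\log(2/\eta)\big).$$

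**Proof.** Let $F$ be a nonempty set of edges of positive cost, and lower each of their costs by a small $\lambda>0$. The optimum drops by $\lambda\max_WW(F)$, where $W$ ranges over the $c$-optimal solutions. The right side of (2) drops by a positive amount. Hence

$$x(F)<W(F)\quad\text{for some optimal solution }W.\tag{3}$$

Contract the edges of cost zero. By Lemma 4.3, optimal solutions map to optimal solutions. So (3) now holds for every nonempty edge set, and in particular there are no loops. It suffices to find $S$ in the contracted graph.

There is no appendage. Indeed, given one, write $c=c_1+c_2$, where $c_1$ is the restriction of $c$ to the edges meeting it. Using one solution on these edges and another on the remaining edges always gives a solution. Thus $OPT(c)\le OPT(c_1)+OPT(c_2)$. This forces equality in (2) for $c_1$, contrary to the choice of $c$.

By (3), every nonterminal has degree at least four in some optimal solution. Apply Lemma 4.5 to any two vertices, and then Lemma 4.4 with singleton clusters and $\beta=0$. This shows that the two vertices have $O(1)$ common neighbors. Also by (3), every class of parallel edges has $x$-value less than two. Lemma 4.2, applied to the underlying simple graph, now shows that the maximum flow between any two vertices under capacities $x$ is at most some $\Lambda=O(\log^{k+1}n)$.

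Let $Q=\{u:d(u,z')<d(u,z)\}$. Shortest paths from vertices of $Q$ to $z'$ stay in $Q$, and shortest paths from other vertices to $z$ stay outside $Q$. In particular the complement of $Q$ is connected.

We must bound a maximum flow from $z$ to $Q$. Decompose it into paths, each stopping at its first vertex $q\in Q$. Then $\eta/2<d(z,q)\le1$. Group the paths by the power of two $D$ with $D/2<d(z,q)\le D$. There are $O(\log(2/\eta))$ groups, so it suffices to show that each carries flow $O(\Lambda)$.

Fix a group. In a shortest path tree rooted at $z'$, let $T$ be the subtree spanned by $z'$ and the ends of these paths. It lies in $Q$. Remove its leaves to get $T'$, and remove the leaves of $T'$ to get $T''$; the root is never counted as a leaf. Each leaf of $T'$ has its parent in $T''$, and has a child adjacent to the complement of $Q$. So $k$ such leaves would give a $\Theta_k$ minor. Hence $T'$ is covered by at most $k$ paths of length less than $D$.

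Apply Lemma 4.5 to $\{z\}$ and $V(T')$, and put $\Gamma=\{z\}\cup V(T')\cup X$. Partition $\Gamma$ into $N=O(1)$ clusters of diameter $\beta=D/2000$. Discard the flow paths containing a vertex of $X$ or a satellite of $\Gamma$. By Lemma 4.4, they carry flow $O(\Lambda)$.

Each remaining flow path, extended by one tree edge if it ends outside $T'$, is a path from $z$ to $T'$. By Lemma 4.5, the extended path has at most one inner vertex, and that vertex is a nonterminal with all its neighbors in $\Gamma$. It is not a satellite, so it is within distance $36\beta$ of $\Gamma$. The flow path has length greater than $D/2$. It therefore uses an edge of the set

$$F=\{e: c_e>D/4,\text{ and both ends of }e\text{ are within }36\beta\text{ of }\Gamma\}.$$

The vertices within $36\beta$ of $\Gamma$ split into $N$ clusters of diameter $73\beta$. An optimal solution has at most two edges of $F$ between any pair of these clusters, equal or distinct. Otherwise delete two of three such edges. This saves more than $D/2=1000\beta$, while Lemma 4.3 charges at most $12\cdot73\beta=876\beta$. By (3), $x(F)\le2N^2$, which bounds the remaining flow. □

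## 5 Characterization of Classes with a Relaxation Scheme

We now prove Theorem 2.3(b). The relaxation is defined without reference to a graph. The graph is used only in the analysis, which splits it recursively along small separators.

### 5.1 The relaxation

Write a Hamiltonian $s$-$t$ path as $\pi=(\pi_1,\dots,\pi_n)$, and call the indices *positions*. Let $m=\lceil\log n\rceil$, and let $q$ be a prime with $m+1<q\le2m+2$. Identify the cities with distinct points of $\{0,1\}^m$. For $S\subseteq V$, let $f_S$ be the multilinear polynomial over $\mathbb F_q$ that agrees with the indicator of $S$ on $\{0,1\}^m$.

A *query* about $\pi$ asks for one of the following:

- the city at a given position;
- the position of a given city;
- the value $f_{\{\pi_i:i\in I\}}(y)$, for a given interval $I\subseteq[n]$ and point $y\in\mathbb F_q^m$.

An *$L$-event* is a set of paths defined by prescribing the answers to at most $L$ queries. A *pseudo-expectation of order $L$* is a linear functional $\tilde E$ on the real functions of $\pi$ such that $\tilde E[1]=1$ and every $L$-event $\mathcal A$ has nonnegative *mass* $\tilde E[1_{\mathcal A}]$. For $L\ge2$, let

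$$R_L=\{\tilde E[x^\pi]:\tilde E\text{ has order }L\},$$

where $x^\pi$ is the incidence vector of $\pi$.

Evaluation at a path is a pseudo-expectation, so $R_L$ is a relaxation. To describe it, take a nonnegative variable for the mass of each $L$-event. Impose the normalization and all linear relations among the indicators of these events. Each $x_e^\pi$ is a sum of indicators of $2$-events. There are $2^{O(\log^2n)}$ pairs of a query and an answer, so $R_L$ has size $2^{O(L\log^2n)}$.

We use two facts repeatedly. First, $\tilde E[f]\ge0$ for every nonnegative function $f$ computed by a decision tree with at most $L$ queries on each branch. Second, a leaf $\ell$ of depth at most $L_0$ and positive mass defines a pseudo-expectation

$$\tilde E_\ell[f]=\tilde E[1_\ell f]/\tilde E[1_\ell]$$

of order $L-L_0$. If the mass is zero, then $\tilde E[1_\ell f]=0$ for every $f$ computed with $L-L_0$ queries, so such leaves can be ignored.

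### 5.2 Locating the crossings of a cut

Suppose the cities are colored, at most $\zeta$ cities are marked, and $[n]$ is partitioned into at most $\sigma$ intervals. Let $\nu(\pi)$ count the pairs $i,i+1$ in a common interval whose cities have different colors.

**Lemma 5.1** *Let $K\ge1$ be an integer and $0<\eta<1$. There is an $L_0$, polynomial in $\sigma,\zeta,K$ and $\log(n/\eta)$, with the following property. If $\tilde E$ has order at least $L_0$ and $\tilde E[\nu]\le K$, then there is a decision tree of depth at most $L_0$, with good and bad leaves, such that:*

*(i) The bad leaves have total mass at most $1/2$.*

*(ii) A good leaf determines a refinement of the partition into at most $\sigma+\zeta+2K$ intervals, called* runs*, and the first and last city of each run. These two cities have the same color, the* color of the run*. Every marked city is first in its run.*

*(iii) If $M_\ell(\pi)$ counts the cities whose color differs from that of their run, then $\sum_{\ell\text{ good}}\tilde E[1_\ell M_\ell]\le\eta$.*

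**Proof.** Find the positions of the marked cities and start a new interval at each. Query the first and last city of every interval. Then repeat the following two steps.

*Splitting.* While some interval contains two known cities of different colors, use binary search to find consecutive cities of different colors in it, and split it between them. After $2K$ splits in total, stop at a bad leaf.

*Testing.* Every interval now has a color. For each color $j$, let $C_j$ be the set of cities of color $j$, and let $P_j$ be the set of cities in intervals of color $j$. Put $g_j=f_{C_j}-f_{P_j}$. All the $g_j$ can be evaluated at a point with one query per interval. Evaluate them at points $y_1,\dots,y_J$, chosen below. If all values vanish, stop at a good leaf.

Otherwise some $g_j(y)\ne0$. By multilinearity, we can replace the coordinates of $y$ one at a time by $0$ or $1$ while keeping the value nonzero. We arrive at a city in $C_j\triangle P_j$, whose color differs from that of its interval. Query its position and return to splitting.

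Property (ii) is clear. At a bad leaf, $2K$ terms of $\nu$ are known to equal $1$. Since $\tilde E[\nu]\le K$, this gives (i).

For (iii) we use the restriction of a polynomial to a random line, as in [BF90]. Fix a testing node of positive mass, with conditional pseudo-expectation $\tilde E'$. Let $v$ be a city of color $j$. It has the wrong color for its interval exactly when $g_j(v)\ne0$. For independent uniform points $y_1,\dots,y_J$, the average of

$$1[g_j(v)\ne0]\prod_{i=1}^J1[g_j(y_i)=0]$$

equals, as a function of $\pi$, the average over independent uniform $u_1,\dots,u_J\in\mathbb F_q^m$ of

$$1[g_j(v)\ne0]\prod_{i=1}^J\frac1{m+1}\sum_{\lambda=1}^{m+1}1[g_j(v+\lambda u_i)=0].\tag{4}$$

A univariate polynomial of degree at most $m$ that is nonzero at $0$ cannot vanish at all of $1,\dots,m+1$. So for fixed $u_1,\dots,u_J$, the function (4) is at most $\theta=(1-\frac1{m+1})^J$. It is computed with $O(Jm)$ queries per interval, so its pseudo-expectation is also at most $\theta$.

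Let $M$ be the number of wrongly colored cities at this node. Summing over $v$, we can fix $y_1,\dots,y_J$ so that $\tilde E'[1_{\text{test passed}}\,M]\le n\theta$. Every failed test is followed by a split, so the testing nodes have total mass at most $2K$. Choose $J=O(m\log(Kn/\eta))$ with $2Kn\theta\le\eta$. This proves (iii). Take $L_0$ large enough to cover the depth of the tree together with the additional queries used in this analysis. □

### 5.3 Pieces and itineraries

Fix a connected $\Theta_k$ minor free graph $G$ on $V$, and a constant $\zeta$ chosen below. A *piece* is a pair $(V',Z)$ with $\{s,t\}\subseteq Z\subseteq V'\subseteq V$ and $|Z|\le\zeta$, where $Z$ contains every vertex of $V'$ with a neighbor outside $V'$. Its graph $H$ is $G[V']$ with $Z$ made into a clique. This graph is connected.

A *split* of the piece is a cover $V'=A\cup B$ with $Z\subseteq B$ and no edge between $A\setminus B$ and $B\setminus A$. With $Y=A\cap B$, we require that $(A,Y)$ and $(B,Z\cup Y)$ be pieces. A piece has *height at most $h$* if $V'=Z$, or if $h\ge1$ and it splits into two pieces of height at most $h-1$.

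The treewidth $w$ of $G$ is bounded in terms of $k$. By [BH98], $G$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$. Add $s,t$ to every bag, and add a new root with bag $\{s,t\}$. At each node, split off the vertices of the child subtrees one at a time, taking $Y$ to be the child's bag. What remains is a union of at most three bags and consists of terminals. So for $\zeta=3(3w+5)$, the piece $(V,\{s,t\})$ has height at most some $h_0=O(\log n)$.

Deleting an edge from a graph with a $\Theta_{2j}$ minor leaves a $\Theta_j$ minor. Indeed, at worst one thread is lost, or the branch set of a pole breaks into two parts, one of which keeps half the threads. Hence the graphs of all pieces exclude $\Theta_{k'}$ for $k'=2^{\zeta^2}k$, and Section 4 applies to them with $k'$ in place of $k$.

An *itinerary* on a piece translates paths $\pi$ into collections of walks in $H$. It consists of a map $\varphi:V\to V'$ whose image contains $V'\setminus Z$, and a finite list of *segments* $(a,I,b)$. Here $a,b\in V'$, and $I$ is a possibly empty interval of positions. The nonempty intervals must partition $[n]$. The *skeleton* $\Sigma$ is the multigraph with one edge $ab$ for each segment. We require that all odd-degree vertices of $\Sigma$ lie in $Z$, and that every end of a segment be connected in $\Sigma$ to $Z$.

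The skeleton defines solutions as in Section 4. The terminals are $Z$, the set $O$ consists of the odd-degree vertices of $\Sigma$, and $Z$ is partitioned by the components of $\Sigma$.

Given $\pi$, the segment $(a,I,b)$ stands for the sequence $a,(\varphi(\pi_i))_{i\in I},b$. Consecutive pairs in this sequence are *steps*. For costs $c$ on $H$, let $\mathrm{cost}_c(\pi)$ be the sum of the distances over all steps.

**Lemma 5.2** *Let $\tilde E$ have order at least three.*

*(i) If $V'=Z$, then $OPT(c)\le\tilde E[\mathrm{cost}_c]$.*

*(ii) For nonempty $S\subseteq V'\setminus Z$, the pseudo-expected number of steps with exactly one end in $S$ is at least two.*

**Proof.** Let $d'$ be any pseudometric on $V'$. For a step $(u,v)$ of a segment $(a,I,b)$, the function $d'(u,v)+d'(a,u)-d'(a,v)$ is nonnegative and needs at most two queries. Summing over the steps shows that the pseudo-expected $d'$-length of the segment is at least $d'(a,b)$. If $V'=Z$, the skeleton routed along shortest paths is a solution. This proves (i).

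For (ii), choose a city $v$ with $\varphi(v)\in S$ and condition on its position. Break the segment containing this position at $\varphi(v)$. The new skeleton connects $\varphi(v)$ to $Z$ and has even degrees in $S$, so at least two of its edges leave $S$. Apply the preceding bound to the cut pseudometric of $S$. □

### 5.4 The recursion

Fix $0<\eta<1$. Let the integer $K=O(\log^{k'+1}n\cdot\log(2/\eta))$ be at least $\zeta^2$ times the bound of Theorem 4.6, and put $\kappa=\zeta+2K$. Take $L_0$ from Lemma 5.1 with $\sigma=1+h_0\kappa$.

For $0\le h\le h_0$ and $j\ge0$, let $e(h,j)$ be the least nonnegative number such that

$$OPT(c)\le\tilde E[\mathrm{cost}_c]+e(h,j)\,c(E(H))$$

holds for all pieces of height at most $h$, all itineraries with at most $1+(h_0-h)\kappa$ nonempty intervals, all $c\ge0$, and all $\tilde E$ of order $3+jL_0$. We have $e(h,j)\le2$, and Lemma 5.2 gives $e(0,j)=0$.

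**Lemma 5.3** *For $h,j\ge1$,*

$$e(h,j)\le\tfrac12e(h,j-1)+2n^2e(h-1,j-1)+6n\eta .$$

**Proof.** Fix a piece, an itinerary and $\tilde E$. Let $\gamma$ be the maximum of $OPT(c)-\tilde E[\mathrm{cost}_c]$ over $c\ge0$ with $c(E(H))=1$. We may assume $\gamma>0$. Then $V'\ne Z$, so there is a split $(A,B)$ into pieces of height at most $h-1$. Put $Y=A\cap B$.

Choose a maximizer $c$ with minimal support, and let $d\le1$ be its distance. Route every step along a fixed shortest path, and let $x_e$ be the pseudo-expected number of traversals of the edge $e$. Then $c'\cdot x\ge\tilde E[\mathrm{cost}_{c'}]$ for all $c'\ge0$, with equality for $c$. Together with Lemma 5.2(ii), this verifies the hypotheses of Theorem 4.6.

*Cells.* For $z\in Y$, let $S_z$ be the intersection of the sets given by Theorem 4.6 for all $z'\in Y$ with $d(z,z')\ge\eta$. If there is no such $z'$, let $S_z=V'$. Then $z\in S_z$, $\sum_zx(\delta(S_z))\le K$, and

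$$d(u,z)\le d(u,Y)+\eta\quad\text{for }u\in S_z.\tag{5}$$

Order $Y$, and put $u$ in the *cell with center $z$* if $z$ is the first vertex with $u\in S_z$. The vertices in no $S_z$ lie outside $Y$. They form two further cells, one in $A$ and one in $B$, to which we assign arbitrary centers in $Y$.

Write $z(u)$ for the center of the cell of $u$, and define

$$(\rho_A(u),\rho_B(u))=\begin{cases}(u,z(u))&\text{if }u\in A,\\(z(u),u)&\text{if }u\notin A.\end{cases}$$

For $u,v$ in the same cell,

$$d(\rho_A(u),\rho_A(v))+d(\rho_B(u),\rho_B(v))\le d(u,v)+2\eta.\tag{6}$$

This is immediate if both or neither lie in $A$. Otherwise it follows from (5), because every path from $u$ to $v$ meets $Y$.

Color each city $v$ by the cell of $\varphi(v)$. Any path between different cells uses an edge of some $\delta(S_z)$. So, for the intervals of the itinerary, $\tilde E[\nu]\le K$. For each $y\in Y\setminus Z$, mark a city that $\varphi$ maps to $y$. Apply Lemma 5.1.

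At a bad leaf we use the bound

$$OPT(c)\le\tilde E_\ell[\mathrm{cost}_c]+e(h,j-1).\tag{7}$$

*Splitting the itinerary.* Fix a good leaf $\ell$. Make each run a segment whose ends are the images under $\varphi$ of its first and last cities. Keep all other steps, whose ends are now known, as segments with empty intervals. This does not change the cost of any path in the leaf.

We define itineraries on $(A,Y)$ and $(B,Z\cup Y)$, with maps $\rho_A\circ\varphi$ and $\rho_B\circ\varphi$. A run segment $(a,I,b)$ contributes $(\rho_A(a),I,\rho_A(b))$ to the first and $(\rho_B(a),I,\rho_B(b))$ to the second. A segment with an empty interval goes to one side containing both its ends. If there is no such side, we first break it at a vertex of $Y$ on a shortest path between its ends.

Let $\Sigma_A,\Sigma_B$ be the two skeletons. The ends of a run segment have the same center. Hence $\Sigma_A+\Sigma_B$ arises from $\Sigma$ by replacing edges with walks and adding loops at vertices of $Y$. Because of the marked cities, it connects every vertex of $Y$ to $Z$.

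The two skeletons meet only in $Y$. Thus each has even degree at its nonterminals and connects the ends of its segments to its terminals. The new maps cover the nonterminals of their pieces. So both lists are itineraries, and the number of nonempty intervals has grown by at most $\kappa$.

*Combining solutions.* In the graphs of the two new pieces, give each edge $uv$ the cost $d(u,v)$. Distances in these graphs agree with $d$, and each has total edge cost at most $n^2$.

Take a solution in each piece, and replace its edges by shortest paths of $H$. The union has the parities of $\Sigma$. It connects any two vertices of $Z\cup Y$ that $\Sigma_A+\Sigma_B$ connects, as one sees by breaking a connecting path at its vertices in $Z\cup Y$. It connects every vertex to $Z\cup Y$, and hence to $Z$. So it is a solution in $H$. Writing $\mathrm{cost}_A,\mathrm{cost}_B$ for the costs of the new itineraries, we obtain

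$$OPT(c)\le\tilde E_\ell[\mathrm{cost}_A+\mathrm{cost}_B]+2n^2e(h-1,j-1).\tag{8}$$

Only steps inside a run can cost more after the splitting. If both cities of such a step have the color of the run, the increase is at most $2\eta$, by (6). Otherwise it is at most $2$. Each of these inequalities involves two queries, so it holds under $\tilde E_\ell$. Summing gives

$$\tilde E_\ell[\mathrm{cost}_A+\mathrm{cost}_B]\le\tilde E_\ell[\mathrm{cost}_c]+2n\eta+4\tilde E_\ell[M_\ell].\tag{9}$$

Average (7), (8) and (9) over the leaves according to mass. By Lemma 5.1,

$$\gamma\le\tfrac12e(h,j-1)+2n^2e(h-1,j-1)+2n\eta+4\eta.\qquad\square$$

**Proof of Theorem 2.3(b).** Lemma 5.3 and induction on $j$ give

$$e(h,j)\le(16n^2)^h\big(2(3/4)^j+n\eta\big).$$

Choose $\eta=\varepsilon/(4n^3(16n^2)^{h_0})$ and $j=O(\log^2n+\log(1/\varepsilon))$ so that $n^2e(h_0,j)\le\varepsilon/2$. Then $K$, $L_0$ and $L=3+jL_0$ are polynomial in $\log(2n/\varepsilon)$. They can be chosen in terms of $n,k,\varepsilon$ alone, so $R_L$ has the required size and is independent of $G$.

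Let $d$ be the distance given by any costs on $G$. On the piece $(V,\{s,t\})$, give each edge $uv$ the cost $d(u,v)$. The total edge cost is at most $n^2\,OPT$. Use the itinerary with the identity map and the single segment $(s,[n],t)$. Its solutions are the $s$-$t$ traveling salesman walks, and its cost on $\pi$ is $d\cdot x^\pi$. Thus every $x\in R_L$ satisfies $OPT\le d\cdot x+\frac\varepsilon2OPT$, which gives $OPT\le(1+\varepsilon)\,d\cdot x$. □

## 6 Connection with Walk-Perfection and TSP-Perfection

For classes defined by one excluded minor, Theorem 2.3 reads as follows.

**Corollary 6.1** *The $F$ minor free graphs have a quasi-polynomial relaxation scheme if and only if $F$ is a minor of some $\Theta_k$. In particular, the $C_\ell$ minor free graphs have one if and only if $\ell\le6$.*

**Proof.** The class omits some $\Theta_k$ exactly when $F$ is a minor of some $\Theta_k$. For $k\ge2$, the longest cycle of $\Theta_k$ has length six. □

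Thus the cycle length in Theorem 2.1 is a threshold for all relaxations. Polynomial size gives the exact optimum on $C_6$ minor free graphs, while exactness on $C_7$ minor free graphs requires size $2^{\Omega(n)}$. The same lower bound holds for series-parallel graphs, where the problem is solvable in polynomial time.

In other directions the class can be enlarged. Fonlupt and Naddef [FN92] characterized the connected *TSP-perfect* graphs, those whose closed traveling salesman walks are described by cut and nonnegativity constraints, by three excluded minors. One of these is $\Theta_3$. The class contains all cycles, so the cut relaxation for paths has integrality gap $3/2$ on it.

**Corollary 6.2** *Fix $k$. There is a relaxation of quasi-polynomial size whose value, rounded up, equals $OPT$ for every connected $\Theta_k$ minor free graph with nonnegative integer costs bounded by a fixed polynomial in $n$. For $k=3$, this covers all connected TSP-perfect graphs.*

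**Proof.** If the costs are at most $B$, then $OPT\le2nB$. Apply Theorem 2.3(b) with $\varepsilon=1/(4nB)$. □

We do not know whether every class omitting some $\Theta_k$ has an *exact* relaxation of *polynomial* size. Our upper bound also uses symmetric costs throughout, and leaves the asymmetric problem open.
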